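\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{geometry}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]

\newcommand{\R}{\mathbf{R}}
\newcommand{\Z}{\mathbf{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Cov}{\mathrm{Cov}}

\begin{document}
\title{Mixed Frequency Panel Regressions without Sparsity: Inference and Optimal Granger Causality Tests}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent A panel regression of a low-frequency target on $m$ high-frequency lags of $K$ predictors has $Km$ coefficients. When $Km$ exceeds the sample size $NT$, existing inference relies on sparsity or on a lag polynomial. We show that neither is needed if the predictors are covariance stationary at their own frequency. If $K\log(mNT)=o(NT)$, every linear combination of the coefficients has a $\sqrt{NT}$-consistent, asymptotically normal estimator. The data may be heavy-tailed, polynomially mixing, and arbitrarily ill-conditioned. When a lagged dependent variable is added, the smallest detectable Granger causal effect, as a share of the variance of the target, is of order $\sqrt m/(NT)+Km/(NT)^2$. We construct a test that attains this rate and prove that no test improves on it. The condition on $K$ is necessary up to the logarithm.
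\end{abstract}

\section{Introduction}

We study inference in panel regressions whose predictors are sampled more often than the target. With $K$ predictors and $m$ high-frequency observations per period there are $p=Km$ slopes, and $p$ can easily exceed the number $NT$ of observations on the target. This proliferation of parameters is the reason for the MIDAS lag polynomials. \cite{bbgs} combine such polynomials with the sparse-group LASSO and obtain debiased Granger causality tests for heavy-tailed dependent panels. Their theory requires sparse slopes, sparse rows of the precision matrix, and an approximation error of order $o_P((NT)^{-1/2})$. These restrictions bear on the controls as well as on the variable being tested, so a rejection may reflect their failure rather than causality.

We show that, for inference, all three restrictions can be dropped. The dimension that has to be small relative to $NT$ is the number of series $K$, and not the number of coefficients $Km$. Our results are as follows.
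\begin{enumerate}
\item The $Km\times Km$ covariance matrix of all lags can be estimated in relative operator norm as if its dimension were $K$, up to a logarithm. No bound on its eigenvalues is needed (Theorems~\ref{thm:gram} and \ref{thm:S}).
\item If $K\log(mNT)=o(NT)$, every linear combination of the slopes has an asymptotically normal estimator with rate $(NT)^{-1/2}$. Low-frequency controls, such as a lag of the target, add a term $\sqrt{Km}/(NT)$ to the rate (Theorem~\ref{thm:clt}).
\item With a lag of the target among the controls, the minimax separation rate for testing that one predictor does not Granger cause the target is
\[
\frac{\sqrt m}{NT}+\frac{Km}{(NT)^2}.
\]
Without low-frequency controls, the second term is absent (Theorems~\ref{thm:test} and \ref{thm:lower}).
\item If $K\geq N(T+1)+2$, no test has worst-case power above its size, even against a large effect. Without high-frequency stationarity, this already happens when $(K-2)m\geq N(T+1)$ (Theorem~\ref{thm:lower}).
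\end{enumerate}
For example, let $K\sim\sqrt{NT}$ and $m\sim NT$. There are then about $(NT)^{3/2}$ unrestricted nuisance coefficients, yet the test attains the same rate as if there were no controls at all.

The source of these gains is that the lag vector can be formed at every high-frequency date, including the dates at which the target is not observed. These extra windows overlap heavily and may all be driven by one volatility shock, so they cannot be treated as independent observations. We use instead the fact that the lag vector has only $K$ innovations per date. A Fourier argument turns this into a new moment inequality that does not involve $m$.

The paper is connected to two literatures. The first concerns Granger causality. The mixed frequency tests of \cite{ghm16,ghm20} and \cite{ghs16} address parameter proliferation in models of fixed dimension. The high-dimensional procedures of \cite{bgs24}, \cite{hms23}, and \cite{asw23} assume sparsity, and recent mixed frequency estimators such as \cite{bbgs26} and \cite{csw26} also impose structure on the slopes. Estimating lag coefficients from autocovariances goes back at least to \cite{hannan67} and, with mixed frequencies, \cite{cz98}. \cite{xw12} and \cite{jp15} bound the absolute error of banded estimators of large autocovariance matrices.

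The second literature concerns dense regressions with independent observations. A known design covariance permits inference without sparsity; see \cite{dicker14}, \cite{kv18}, \cite{bfz22}, and \cite{clm24}. For impossibility results when it is unknown, see \cite{vg18}. The closest work is \cite{cz23}, who use independent unlabeled observations in a sub-Gaussian design. Their normal limit requires the sparsity of a row of the precision matrix to be smaller than the square root of the total sample size. Even if our $mNT$ windows were independent, a dense row would then need $K^2m=o(NT)$. The higher-order corrections of \cite{lmnr17} need no sparsity, but use fewer regressors than observations. We know of no earlier result that covers $Km\gg NT$ with dense slopes and an unknown dense precision matrix.

Section~\ref{sec:model} sets up the model. Section~\ref{sec:gram} gives the inequalities for Gram matrices, Section~\ref{sec:inference} the confidence intervals and tests, and Section~\ref{sec:lower} the lower bounds. Section~\ref{sec:conclusion} closes with the limits of the analysis. Proofs are in the Appendix.

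\paragraph{Notation:} We write $\|X\|_q=(\E|X|^q)^{1/q}$ for the $L_q$ norm of a random variable or vector, where $|\cdot|$ is the Euclidean norm. For a set, $|\cdot|$ is its cardinality, and $[p]=\{1,\dots,p\}$. For matrices, $\|\cdot\|$ and $\|\cdot\|_F$ are the operator and Frobenius norms, and $\preceq$ is the positive semidefinite order. The constant $C$ and the constants hidden in $\lesssim$ and $\sim$ depend only on the fixed numbers $q,a,C_0,d,Q$ introduced below. Limits are taken as $NT\to\infty$ along an arbitrary sequence of dimensions and data generating processes. All asymptotic statements are therefore uniform. Either $N$ or $T$ may stay bounded.

\section{Unrestricted mixed frequency panels}\label{sec:model}

Let $h\in\Z$ index high-frequency dates, so that period $t$ consists of the dates $(t-1)m+1,\dots,tm$. Entity $i$ has predictors $x_{i,h}\in\R^K$, with lag vector
\[
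z_{i,h}=(x_{i,h}^\top,x_{i,h-1}^\top,\dots,x_{i,h-m+1}^\top)^\top\in\R^p,\qquad p=Km.
\]
Once per period we observe a target $y_{i,t}$ and controls $w_{i,t}\in\R^d$, where $d\geq0$ is fixed. Any forecast horizon is absorbed in the definition of $y_{i,t}$. The leading example of a control is $w_{i,t}=y_{i,t-1}$. The sample consists of $W_{i,t}=(y_{i,t},w_{i,t}^\top,z_{i,tm}^\top)^\top$ for $i\in[N]$ and $t=0,\dots,T$. We omit $i$ when discussing a single entity.

The model is the linear projection
\begin{equation}\label{eq:model}
y_{i,t}=w_{i,t}^\top\rho+z_{i,tm}^\top\beta+u_{i,t},\qquad \E[u_{i,t}w_{i,t}]=0,\quad \E[u_{i,t}z_{i,tm}]=0.
\end{equation}
This is a panel version of the unrestricted MIDAS regression of \cite{fms15}. Nothing is assumed about $\beta$, and $u_{i,t}$ may be serially correlated and may feed back into future predictors. To include lags from a fixed number $L$ of periods, append $x_{h-m},\dots,x_{h-(L-1)m}$ to $x_h$. This replaces $K$ by $LK$.

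For $G\subset[p]$, we wish to test $H_0:\beta_G=0$. When $G$ collects the $m$ lags of one predictor, this is Granger non-causality in the projection sense of \cite{bgs24}. Let $u_t^{-G}$ be the projection error when the regressors in $G$ are omitted. We measure the distance from $H_0$ by
\[
D_G=\frac{\E[(u_t^{-G})^2]-\E[u_t^2]}{\E[y_t^2]}.
\]
If $y_t$ is an analyst's forecast error, as in \cite{bbgs}, then $D_G$ is the share of its variance that the predictors in $G$ explain beyond the controls.

Our procedures use the sliding-window Gram matrices
\[
A_{i,t}=\frac1m\sum_{h=(t-1)m+1}^{tm}z_{i,h}z_{i,h}^\top,\qquad t\in[T],
\]
each of which is a function of $(W_{i,t-1},W_{i,t})$. We divide the panel into $M$ \emph{batches}, each containing $B$ pairs $(i,t)$, as follows.
\begin{itemize}
\item If $N\geq M$, a batch consists of $\lfloor N/M\rfloor$ entities over all $t\in[T]$.
\item If $N<M$, put $B=\lfloor T/(2\lceil M/N\rceil)\rfloor$. A batch consists of one entity over the periods $2(j-1)B+1,\dots,(2j-1)B$, for some $j\leq\lceil M/N\rceil$.
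\end{itemize}
In both cases $B\sim NT/M$ when $NT/M\to\infty$. We write $A_r$ for the average of $A_{i,t}$ over batch $r$.

\section{Gram matrix inequalities}\label{sec:gram}

\subsection{Tails and dependence}

Let $\alpha_k$ and $b_k$ be the strong mixing and the absolute regularity coefficients between $\sigma(W_t:t\leq0)$ and $\sigma(W_t:t\geq k)$. Both are measured in low-frequency periods.

\begin{assumption}[Data]\label{as:data}
The processes $(W_{i,t})_{t\in\Z}$ are centered, strictly stationary, and i.i.d.\ over $i$. For some $q>4$, $a>q/(q-4)$, and $C_0<\infty$: (i) $(x_h)_{h\in\Z}$ is covariance stationary; (ii) $\|\xi\|_q\leq C_0\|\xi\|_2$ for every finite linear combination $\xi$ of the coordinates of $(W_t)_{t\in\Z}$; (iii) $\alpha_k\leq C_0k^{-a}$ for all $k\geq1$.
\end{assumption}

Condition (i) takes the place of sparsity. If the covariances have a calendar pattern of length $j$ dividing $m$, one can stack $j$ dates and work with $(jK,m/j)$ in place of $(K,m)$. Condition (ii) gives products of two variables slightly more than two moments, as in \cite{bbgs}, although here it is imposed on all linear combinations. By Burkholder's inequality it holds for any linear filter of a sequence of martingale differences with $\|\epsilon_j\|_q\lesssim\|\epsilon_j\|_2$. It therefore allows polynomial tails and volatility clustering. Condition (iii) places no restriction on the dependence within a period. It uses strong mixing where \cite{bbgs} use $\tau$-mixing.

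Put $\Sigma=\E[z_hz_h^\top]$, $\Sigma_w=\E[w_tw_t^\top]$, $\sigma_y^2=\E[y_t^2]$, and $Y_t=(y_t,w_t^\top)^\top$. Define
\[
\Pi=(\Pi_y,\Pi_w)=\Sigma^{-1}\E[z_{tm}Y_t^\top],\qquad \Omega=\Sigma_w-\Pi_w^\top\Sigma\Pi_w.
\]

\begin{assumption}[Covariance matrix]\label{as:cov}
The matrices $\Sigma$ and $\Sigma_w$ are non-singular, $\sigma_y>0$, and $\Omega\succeq\Sigma_w/C_0$.
\end{assumption}

The last condition says that the low-frequency controls are not almost perfectly explained by $z_{tm}$. The eigenvalues of $\Sigma$ are unrestricted. This matters because adjacent daily lags of a persistent series are nearly collinear.

\subsection{Sliding windows}

The usual Gram matrix uses only the dates $h=tm$. For that matrix, the norm in the next theorem equals $(Km+1)/B$ even for Gaussian white noise. Sliding the window removes the factor $m$.

\begin{theorem}\label{thm:gram}
Under Assumptions~\ref{as:data} and \ref{as:cov}, $\E A_r=\Sigma$ and
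\[
\left\|\E\left[(\Sigma^{-1/2}A_r\Sigma^{-1/2}-I)^2\right]\right\|\lesssim\frac KB.
\]
\end{theorem}

With heavy tails, one extreme batch can spoil the arithmetic mean of the $A_r$. We therefore combine $R_0$ batches using the log-determinant mean of \cite{cm12} and \cite{sra16}. For positive definite $V$, let
\[
\Phi(V)=\left[\frac1{R_0}\sum_{r=1}^{R_0}\left(\frac{V+A_r}{2}\right)^{-1}\right]^{-1}.
\]
Start from $S_0=R_0^{-1}\sum_rA_r$, iterate $S_{k+1}=\Phi(S_k)$, and let $S$ be the limit of this decreasing sequence. If $S_0$ or the limit is singular, set $S=I$.

\begin{theorem}\label{thm:S}
Let Assumptions~\ref{as:data} and \ref{as:cov} hold and let the batches be independent. There is a constant $C$ such that, for every $\delta\in(0,1)$ with
\[
\varepsilon:=C\left(\frac KB+\frac{\log(2p/\delta)}{R_0}\right)\leq\frac12,
\]
we have $(1-\varepsilon)\Sigma\preceq S\preceq(1+\varepsilon)\Sigma$ with probability at least $1-\delta$.
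\end{theorem}

For a given number $n_0=R_0B$ of observations, balancing the two terms gives $\varepsilon\sim\sqrt{K\log(2p/\delta)/n_0}$. Thus $m$ and $\delta$ enter only through a logarithm, although the tails are polynomial.

\section{Debiased inference}\label{sec:inference}

\subsection{Pooled regression}

Inverting an estimate of $\Sigma$ can create a bias of order $K/(NT)$, which is too large once $K$ exceeds $\sqrt{NT}$. We remove it by an averaged stochastic recursion in the manner of \cite{pj92} and \cite{bm13}. Fix integers $R_0\leq R$ and put $n=RB$. Each of the following steps uses its own batches.
\begin{enumerate}
\item Compute $S$ from $R_0$ batches.
\item Take $R_0+R$ batches, and let $H_r$ be the average of $z_{i,tm}Y_{i,t}^\top$ over batch $r$. Starting from $\Pi_0=0$, compute
\[
\Pi_r=\Pi_{r-1}+S^{-1}(H_r-A_r\Pi_{r-1}),\qquad \hat\Pi=(\hat\Pi_y,\hat\Pi_w)=\frac1R\sum_{r=R_0+1}^{R_0+R}\Pi_r.
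\]
If $d=0$, set $\hat\beta=\hat\Pi$ and stop.
\item Let $\hat\E$ denote the average over $R$ further batches. Compute
\[
(\hat\Omega_y,\hat\Omega)=\hat\E\left[w_{i,t}(Y_{i,t}-\hat\Pi^\top z_{i,tm})^\top\right],\qquad \hat\rho=\hat\Omega^{-1}\hat\Omega_y,\qquad \hat\beta=\hat\Pi_y-\hat\Pi_w\hat\rho,
\]
with $\hat\rho=0$ if $\hat\Omega$ is singular.
\end{enumerate}
Step 3 splits the sample for the same reason as the instrumental variables estimator of \cite{ak95}. For confidence intervals and tests we repeat the three steps on at most $Q+1$ disjoint sets of batches, where $Q\geq2$ is fixed. The total number of batches is then $M\sim R$, so that $n\sim NT$.

\begin{assumption}[Rates]\label{as:rates}
(i) $R_0/\log(pNT)\to\infty$ and $KR/(NT)\to0$; (ii) if $d\geq1$, then $p/(NT)^2\to0$; (iii) either $N\geq M$ or $Mb_B\to0$.
\end{assumption}

Integers satisfying (i) exist if and only if $K\log(mNT)=o(NT)$. Condition (iii) makes the batches asymptotically independent. Since $M$ need only grow slightly faster than $\log(pNT)$, absolute regularity is used only in very narrow panels, such as a single time series.

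For $c\in\R^p\setminus\{0\}$, define
\[
s(c)=\sigma_y\left\{\sqrt{\frac{c^\top\Sigma^{-1}c}{n}}+\left|\Sigma_w^{-1/2}\Pi_w^\top c\right|\frac{\sqrt p}{n}\right\},
\]
where the second term is zero if $d=0$. The vector $c$ may select one lag, a cumulative effect, or the projection of a lag profile on a Legendre polynomial.

\begin{theorem}\label{thm:clt}
Let Assumptions~\ref{as:data}, \ref{as:cov}, and \ref{as:rates} hold. For every non-random sequence $c\neq0$ there are non-random $\sigma(c)\lesssim s(c)$ such that, for all $x\in\R$,
\[
\E\exp\left(\mathrm{i}x\frac{c^\top(\hat\beta-\beta)}{s(c)}\right)-\exp\left(-\frac{x^2\sigma^2(c)}{2s^2(c)}\right)\to0.
\]
In particular, $c^\top(\hat\beta-\beta)/\sigma(c)\xrightarrow{d}N(0,1)$ if $\liminf\sigma(c)/s(c)>0$. If $d=0$, then
\begin{equation}\label{eq:linear}
c^\top(\hat\beta-\beta)=\frac1n\sum_{(i,t)}c^\top\Sigma^{-1}(z_{i,tm}y_{i,t}-A_{i,t}\beta)+o_P(s(c)),
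\end{equation}
where the sum runs over the last $R$ batches of step 2, and $\sigma^2(c)$ is the variance of the leading term.
\end{theorem}

When $d=0$, the rate is $(NT)^{-1/2}$ even if $m$ grows faster than any power of $NT$. The theorem does not say that $\hat\beta$ is close to $\beta$ in norm. The extra term for $d\geq1$ arises because the covariance between $w_t$ and $z_{tm}$ can be sampled only once per period. Section~\ref{sec:lower} shows that this term cannot be avoided.

Following \cite{im10}, we studentize across subsamples, so no HAC estimator is needed. Let $\bar\theta(c)$ and $\hat v(c)$ be the sample mean and sample variance of $c^\top\hat\beta$ over $Q$ repetitions. Let $\hat s(c)$ be $s(c)$ with $\Sigma,\Pi_w,\Sigma_w,\sigma_y^2$ replaced by $S$, $\hat\Pi_w$, and sample second moments, all from the first repetition. For a level $\gamma\in(0,1)$ and a fixed $\iota\geq0$, put
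\[
\mathrm{CI}(c)=\left[\bar\theta(c)\pm\max\left\{t_{Q-1,1-\gamma/2}\sqrt{\hat v(c)/Q},\ \iota\hat s(c)\right\}\right],
\]
where $t_{Q-1,1-\gamma/2}$ is the Student quantile. The floor $\iota\hat s(c)$ guards against a degenerate long-run variance, and $\iota$ may be arbitrarily small.

\begin{corollary}\label{cor:ci}
Under the assumptions of Theorem~\ref{thm:clt}, $\mathrm{CI}(c)$ has length $O_P(s(c))$. If $\iota>0$, then $\liminf\Pr(c^\top\beta\in\mathrm{CI}(c))\geq1-\gamma$. If $\iota=0$ and $\liminf\sigma(c)/s(c)>0$, the coverage probability converges to $1-\gamma$.
\end{corollary}

Regularization can still reduce the variance. Let $\tilde\beta$ be any estimator computed from other entities, for instance the sparse-group LASSO with a dictionary. Apply our procedure to the target $y_{i,t}-z_{i,tm}^\top\tilde\beta$, add $\tilde\beta$ to the result, and call the sum $\check\beta$. Given $\tilde\beta$, the assumptions continue to hold whenever $\|u_t\|_2>0$, so the inference is valid whatever the quality of $\tilde\beta$.

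\begin{corollary}\label{cor:pilot}
Under the assumptions of Theorem~\ref{thm:clt}, let $d=0$, $\|u_t\|_2>0$, and $|\Sigma^{1/2}(\tilde\beta-\beta)|=o_P(\|u_t\|_2)$. Then
\[
\sqrt n\,c^\top(\check\beta-\beta)=\frac1{\sqrt n}\sum_{(i,t)}c^\top\Sigma^{-1}z_{i,tm}u_{i,t}+o_P\left(\|u_t\|_2\sqrt{c^\top\Sigma^{-1}c}\right).
\]
\end{corollary}

For the same regressors, this is the influence function in Theorem 4.1 of \cite{bbgs}. Here it requires only that the first stage be consistent, at any rate, and $\Sigma^{-1}$ may be dense. For a single repetition with $R_0=o(R)$ and $R=o(N)$, we also have $n/(NT)\to1$.

\subsection{Granger causality tests}

We let the data choose the lag weights on one part of the sample and test the chosen weights on the rest; see \cite{kr24} for this device in other problems. From one additional repetition, compute
\[
\hat c_G=\left[(S^{-1})_{GG}\right]^{-1}\hat\beta_G,\qquad \hat c_j=0\quad\text{for }j\notin G.
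\]
Fix $\iota>0$ and compute $\mathrm{CI}(\hat c)$ from the other $Q$ repetitions. The test rejects $H_0$ if $\hat c\neq0$ and $0\notin\mathrm{CI}(\hat c)$. Define
\[
r_{N,T}=\frac{\sqrt{|G|}}{NT}+\mathbf{1}\{d\geq1\}\frac{Km}{(NT)^2}.
\]

\begin{theorem}\label{thm:test}
Let Assumptions~\ref{as:data}, \ref{as:cov}, and \ref{as:rates} hold, and let $G\subset[p]$ be any non-empty set. (i) If $\beta_G=0$, then $\limsup\Pr(\text{reject})\leq\gamma$. (ii) If $D_G/r_{N,T}\to\infty$, then $\Pr(\text{reject})\to1$.
\end{theorem}

The number of restrictions may exceed the sample size. The test has power against every shape of the lag profile, including shapes that a given dictionary would miss.

\subsection{Fixed effects}

Suppose that the target, the controls, and the predictors have arbitrary entity-specific levels. Put $T'=\lfloor T/3\rfloor$ and use the differences $W_{i,t+2T'}-W_{i,t}$ for $t=0,\dots,T'$, which are free of these levels. Up to a total variation error $Nb_{T'}$, they are differences of two independent copies of the centered process. Such differences have the same $\beta$ and $D_G$, and satisfy Assumptions~\ref{as:data} and \ref{as:cov} with $2C_0$ in place of $C_0$. Hence all results of this section extend to fixed effects when $Nb_{T'}\to0$. In short panels, common intercepts can be removed exactly by differencing pairs of entities.

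\section{Can any test do better?}\label{sec:lower}

In this section $G$ consists of the $m$ lags of the first predictor, and either $d=0$, or $d=1$ and $w_t=y_{t-1}$. Let $\mathcal P$ be the set of Gaussian laws under which $(W_t)$ is 2-dependent and Assumptions~\ref{as:data} and \ref{as:cov} hold, where $C_0\geq\max\{2^a,\sqrt q\}$. These laws are covered by Theorem~\ref{thm:test}. Let $\mathcal P'$ be defined in the same way, but without Assumption~\ref{as:data}~(i). For a class $\mathcal Q$ and $D>0$, define the largest possible gap between power and size,
\[
\pi(\mathcal Q,D)=\sup_\varphi\left\{\inf_{P\in\mathcal Q:\,D_G\geq D}\E_P\varphi-\sup_{P\in\mathcal Q:\,D_G=0}\E_P\varphi\right\},
\]
where $\varphi$ ranges over all randomized tests.

\begin{theorem}\label{thm:lower}
\begin{enumerate}
\item[(i)] If $K\geq2$ and $D=o(\min\{1,r_{N,T}\})$, then $\pi(\mathcal P,D)\to0$.
\item[(ii)] If $K\geq N(T+1)+2$, then $\pi(\mathcal P,1/4)=0$.
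\item[(iii)] If $(K-2)m\geq N(T+1)$, then $\pi(\mathcal P',1/4)=0$.
\end{enumerate}
\end{theorem}

Part (i) and Theorem~\ref{thm:test} identify $r_{N,T}$ as the minimax separation rate. The proof of (i) uses only Gaussian white noise predictors. Heavy tails, serial dependence, and ignorance of $\Sigma$ therefore cost nothing in the rate.

The first term of $r_{N,T}$ is the dense detection boundary of \cite{itv10} for a regression without controls. The second term is due to the lagged dependent variable, and shows that Assumption~\ref{as:rates}~(ii) is necessary for detecting vanishing effects. In its proof the alternative has a single non-zero high-frequency coefficient, which cannot be distinguished from zero when it is $o(\min\{1,\sqrt p/n\})$. So the second term of $s(c)$ cannot be removed either.

Parts (ii) and (iii) hold in finite samples. Part (ii) shows that our condition on $K$ is sharp up to the logarithm. Part (iii) shows that high-frequency stationarity is what moves the limit from $Km\approx NT$ to $K\approx NT$.

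\section{Conclusions}\label{sec:conclusion}

When high-frequency predictors are covariance stationary, inference in a mixed frequency panel regression needs neither sparsity nor a lag polynomial. It is possible when the number of series is below the sample size by a logarithmic factor, even if the number of coefficients is much larger. A lagged dependent variable limits the number of coefficients to $o((NT)^2)$, and the resulting Granger causality test is minimax rate optimal.

Three questions remain open. We have not closed the logarithmic gap in $K$. Theorem~\ref{thm:lower}~(ii) and (iii) use ill-conditioned designs, so they do not settle what is possible for larger $K$ under bounded eigenvalues. Finally, our entities are independent, so predictors common to all entities are covered only through the case $N=1$.

\appendix
\begin{center}{\LARGE\textbf{APPENDIX}}\end{center}

\section{Proofs}

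The estimators are equivariant under separate invertible linear transformations of $z$, $w$, and $y$, apart from the conventions for singular matrices. Except in the proof of Theorem~\ref{thm:lower}, we therefore work in coordinates where
\[
\Sigma=I,\qquad\Sigma_w=I,\qquad\sigma_y=1.
\]
This replaces $z_h$, $\beta$, $c$, and $S$ by $\Sigma^{-1/2}z_h$, $\Sigma^{1/2}\beta/\sigma_y$, $\Sigma^{-1/2}c$, and $\Sigma^{-1/2}S\Sigma^{-1/2}$. In these coordinates $|\Pi_y|\leq1$, $\|\Pi_w\|\leq1$, $\|\Omega^{-1}\|\leq C_0$, and $|\rho|^2\leq C_0\rho^\top\Omega\rho\leq C_0$. Moreover,
\[
s(c)=|c|/\sqrt n+|\Pi_w^\top c|\sqrt p/n.
\]

If $N\geq M$, the batches are i.i.d. If $N<M$, the data used by successive batches of an entity are $B$ periods apart. Separating one batch at a time shows that the joint law of the batches is within total variation $Mb_B$ of the product law. By Assumption~\ref{as:rates}~(iii), we may thus take the batches to be i.i.d.\ in all asymptotic arguments.

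\begin{proof}[Proof of Theorem~\ref{thm:gram}]
Assumption~\ref{as:data}~(i) gives $\E[z_hz_h^\top]=I$ for every $h$, so $\E A_r=I$. For a unit vector $v$, Theorem~\ref{thm:window} gives $\|(A_{i,t}-I)v\|_{q/2}\lesssim\sqrt K$. By Lemma~\ref{lem:batch}~(i),
\[
v^\top\E[(A_r-I)^2]v=\E|(A_r-I)v|^2\lesssim K/B.\qedhere
\]
\end{proof}

From now on, let $\kappa^2=\|\E(A_r-I)^2\|\lesssim K/B$.

\begin{proof}[Proof of Theorem~\ref{thm:S}]
For $\lambda\in[1/2,3/2]$, put $f(x)=(x-\lambda)/(x+\lambda)$ and $\bar X_\lambda=R_0^{-1}\sum_rf(A_r)$. Then
\begin{equation}\label{eq:phi}
\Phi(\lambda I)^{-1}=\lambda^{-1}(I-\bar X_\lambda).
\end{equation}
On $[0,\infty)$ we have $|f|\leq1$, $|f'|\leq4$, and $|f''|\leq16$. Taylor expansion around $1$ and the spectral theorem give
\[
\|\E f(A_r)-f(1)I\|\leq8\kappa^2,\qquad \E(f(A_r)-\E f(A_r))^2\preceq\E(f(A_r)-f(1)I)^2\preceq16\kappa^2I.
\]
The matrix Bernstein inequality \citep[Theorem 1.4]{tropp12} states that independent centered symmetric $p\times p$ matrices with $\|X_r\|\leq L$ and $\|\sum_r\E X_r^2\|\leq v$ satisfy
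\[
\Pr\left(\lambda_{\max}\Big(\sum_rX_r\Big)\geq x\right)\leq p\exp\left(-\frac{x^2}{2v+2Lx/3}\right).
\]
Put $\ell=\log(2p/\delta)$. The inequality bounds each one-sided deviation of $\bar X_\lambda$ from $f(1)I$, with probability at least $1-\delta/2$, by a constant times
\[
\kappa^2+\kappa\sqrt{\ell/R_0}+\ell/R_0\lesssim K/B+\ell/R_0.
\]
We have $f(1)\geq\varepsilon/2$ for $\lambda_-=1-\varepsilon$ and $f(1)\leq-2\varepsilon/5$ for $\lambda_+=1+\varepsilon$. If the constant in $\varepsilon$ is large enough, then $\bar X_{\lambda_-}\succeq0$ and $\bar X_{\lambda_+}\prec0$ with probability at least $1-\delta$. On this event, \eqref{eq:phi} gives
\[
\Phi(\lambda_-I)\succeq\lambda_-I,\qquad\Phi(\lambda_+I)\prec\lambda_+I.
\]

The map $\Phi$ is increasing because inversion reverses the order. It satisfies $\Phi(V)\preceq(V+S_0)/2$ because inversion is operator convex. It also satisfies $\Phi(xV)\preceq x\Phi(V)$ for $x\geq1$, because $xV+A_r\preceq x(V+A_r)$.

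The second property gives $S_0\succeq\lambda_-I$ and $S_1\preceq S_0$. By monotonicity, the $S_k$ decrease and stay above $\lambda_-I$. Their limit therefore satisfies $S=\Phi(S)\succeq\lambda_-I$. Finally, suppose that $x=\|S\|/\lambda_+\geq1$. Then
\[
S=\Phi(S)\preceq\Phi(x\lambda_+I)\preceq x\Phi(\lambda_+I)\prec\|S\|I,
\]
which is impossible. Hence $S\preceq\lambda_+I$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:clt}]
Assumption~\ref{as:rates}~(i) implies $\kappa\to0$ and $R\to\infty$. Theorem~\ref{thm:S} with $\delta=1/(NT)$ gives $\|S-I\|=o_P(1)$. We condition on $S$ and assume that $\|S^{-1}-I\|\leq1/4$ and $\kappa\leq1/5$. All bounds below are uniform over such $S$.

\emph{Step 1: the recursion.} For a random vector $V$, define the norm $\|V\|_*=\sup_{|v|=1}\|v^\top V\|_2$. For a matrix, take the maximum over its columns. If the vector $U$ is independent of $V$, then conditioning on $U$ gives
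\begin{equation}\label{eq:indep}
\|U^\top V\|_2\leq\|U\|_2\|V\|_*.
\end{equation}
Taking $U=(A_r-I)v$ shows that $\|(A_r-I)V\|_*\leq\kappa\|V\|_*$ whenever $V$ is independent of $A_r$.

Let $\Delta_r=\Pi_r-\Pi$ and $\xi_r=H_r-A_r\Pi$. The $\xi_r$ are i.i.d.\ and centered. By Assumption~\ref{as:data}~(ii), H\"older's inequality, and Lemma~\ref{lem:batch}~(ii),
\begin{equation}\label{eq:xi}
\|v^\top\xi_r\|_\nu\lesssim|v|/\sqrt B\qquad\text{for all }v\in\R^p,
\end{equation}
with $\nu>2$ as in that lemma. The recursion reads
\[
\Delta_r=(I-S^{-1})\Delta_{r-1}-S^{-1}(A_r-I)\Delta_{r-1}+S^{-1}\xi_r.
\]
Hence $\|\Delta_r\|_*\leq\frac12\|\Delta_{r-1}\|_*+C/\sqrt B$. Since $\|\Delta_0\|_*\leq1$ and eventually $2^{-R_0}\leq B^{-1/2}$, we obtain $\|\Delta_r\|_*\lesssim B^{-1/2}$ for all $r\geq R_0$.

The recursion can also be written as
\[
\Delta_r=\xi_r-(A_r-I)\Delta_{r-1}+(I-S)(\Delta_r-\Delta_{r-1}).
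\]
Average this over $R_0<r\leq R_0+R$. The middle terms are martingale differences and the last terms telescope. With $\Delta=\hat\Pi-\Pi$ and $\bar\xi$ the average of the $\xi_r$, we get
\begin{equation}\label{eq:expansion}
\|\Delta-\bar\xi\|_*\lesssim\frac{\kappa}{\sqrt{RB}}+\frac1{R\sqrt B}=o(n^{-1/2}),\qquad\|\Delta\|_*\lesssim n^{-1/2}.
\end{equation}
For $d=0$ this proves \eqref{eq:linear}, and Theorem~\ref{thm:bilinear} with $\phi=0$ completes the proof.

\emph{Step 2: low-frequency controls.} Let $d\geq1$ and put
\[
\tau=n^{-1/2}+\sqrt p/n\to0,\qquad\omega=(1,-\rho^\top)^\top,\qquad\Gamma=\hat\E[z_{i,tm}w_{i,t}^\top].
\]
The orthogonality conditions in \eqref{eq:model} give $\beta=\Pi\omega$ and $u_t=(Y_t-\Pi^\top z_{tm})^\top\omega$.

By Lemma~\ref{lem:batch}, $\|\Gamma-\Pi_w\|_*\lesssim n^{-1/2}$. Each column of $\Gamma$ therefore has $L_2$ norm at most $C(1+\sqrt{p/n})$. Since $\Gamma$ is independent of $\Delta$, \eqref{eq:indep} and \eqref{eq:expansion} give $\Gamma^\top\Delta=O_P(\tau)$. Now
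\[
(\hat\Omega_y,\hat\Omega)=\hat\E[w_{i,t}(Y_{i,t}-\Pi^\top z_{i,tm})^\top]-\Gamma^\top\Delta,
\]
so $\hat\Omega=\Omega+O_P(\tau)$. Multiplying the last display by $\omega$ shows that, with probability tending to one,
\begin{equation}\label{eq:rho}
\hat\rho-\rho=\hat\Omega^{-1}\left\{\hat\E[w_{i,t}u_{i,t}]-\Gamma^\top\Delta\omega\right\}=O_P(\tau).
\end{equation}
Also, by the definition of $\hat\beta$,
\begin{equation}\label{eq:beta}
\hat\beta-\beta=\Delta(1,-\hat\rho^\top)^\top-\Pi_w(\hat\rho-\rho).
\end{equation}
Put $f=\Omega^{-1}\Pi_w^\top c$. Then $|f|\lesssim|\Pi_w^\top c|\leq|c|$ and $|\Pi_w^\top c|\tau\leq s(c)$. Equations \eqref{eq:rho} and \eqref{eq:beta} yield
\[
c^\top(\hat\beta-\beta)=(c+\Gamma f)^\top\Delta\omega-\hat\E[f^\top w_{i,t}u_{i,t}]+O_P(\tau s(c)).
\]
We have $\|c+\Gamma f\|_2\lesssim\sqrt n\,s(c)$. By \eqref{eq:indep} and \eqref{eq:expansion}, replacing $\Delta$ by $\bar\xi$ changes the right side by $o_P(s(c))$. Thus $c^\top(\hat\beta-\beta)=L+o_P(s(c))$, where
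\[
L=(c+\Pi_wf)^\top\bar\xi\omega-\hat\E[f^\top w_{i,t}u_{i,t}]+\{(\Gamma-\Pi_w)f\}^\top\bar\xi\omega.
\]

The variable $L$ does not depend on $S$. It has the form treated in Theorem~\ref{thm:bilinear}, with $U_r=\xi_r\omega$ and $\phi=|f|$. There $g_r$ and $V_r$ are the averages of $-f^\top w_{i,t}u_{i,t}$ and $(z_{i,tm}w_{i,t}^\top-\Pi_w)f$ over batch $r$ of step 3. The moment conditions follow from \eqref{eq:xi} and Lemma~\ref{lem:batch}~(ii). That theorem with $s=s(c)$ gives the result, with $\sigma^2(c)=\Var(L)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:ci}]
We have $\|S-I\|=o_P(1)$, and the sample second moments of $Y_t$ are consistent by Lemma~\ref{lem:batch}. If $d\geq1$, then \eqref{eq:expansion} gives $|(\hat\Pi_w-\Pi_w)^\top c|\sqrt p/n=o_P(|c|/\sqrt n)$. Hence $\hat s(c)/s(c)\to1$ in probability. Together with Theorem~\ref{thm:clt}, this gives the length.

For the coverage, pass to a subsequence along which $\sigma(c)/s(c)\to\sigma_\infty$. The $Q$ independent copies of $c^\top(\hat\beta-\beta)/s(c)$ converge jointly to i.i.d.\ $N(0,\sigma_\infty^2)$ variables. If $\sigma_\infty>0$, their $t$-statistic converges to Student's law with $Q-1$ degrees of freedom, and the floor can only increase coverage. If $\sigma_\infty=0$ and $\iota>0$, then $\bar\theta(c)-c^\top\beta=o_P(\hat s(c))$ and the coverage tends to one.
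\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:pilot}]
Condition on $\tilde\beta$. The new target has slope $\beta-\tilde\beta$ and second moment $\|u_t\|_2^2+|\beta-\tilde\beta|^2$. It satisfies the assumptions with the same constants. The summand in \eqref{eq:linear} becomes
\[
c^\top z_{i,tm}u_{i,t}+c^\top(z_{i,tm}z_{i,tm}^\top-A_{i,t})(\beta-\tilde\beta).
\]
The second term is centered. By Lemma~\ref{lem:batch}, its average has $L_2$ norm at most $C|c||\beta-\tilde\beta|/\sqrt n$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:test}]
Theorem~\ref{thm:clt} and Corollary~\ref{cor:ci} hold along every sequence $c\neq0$, and hence uniformly in $c$. They may therefore be applied conditionally on $\hat c$, which is independent of the other repetitions. Under $H_0$ we have $\hat c^\top\beta=0$, which proves (i). Both endpoints of $\mathrm{CI}(\hat c)$ equal $\hat c^\top\beta+O_P(s(\hat c))$. For (ii), it thus suffices to show that $\hat c^\top\beta/s(\hat c)\to\infty$ in probability.

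Let the columns of $J$ be an orthonormal basis of the span of $\{\Sigma^{-1/2}e_j:j\in G\}$, where $\Sigma$ is the original covariance matrix and the $e_j$ are the coordinate vectors. In the normalized coordinates, $H_0$ reads $J^\top\beta=0$. Put $\theta=J^\top\beta$ and $\hat\theta=J^\top\hat\beta$. Then
\[
\hat c=J\Lambda\hat\theta,\qquad\Lambda=(J^\top S^{-1}J)^{-1}.
\]
The coefficients $(\rho,\beta-J\theta)$ satisfy the null restriction and raise the mean squared error by $|\theta|^2$. Hence $D_G\leq|\theta|^2$.

Condition on $S$ as before, so that $\frac45I\preceq\Lambda\preceq\frac43I$. Let $\tau$ be as above if $d\geq1$, and let $\tau=n^{-1/2}$ if $d=0$. Equations \eqref{eq:expansion}--\eqref{eq:beta} show that, for non-random $v$,
\[
v^\top(\hat\theta-\theta)=O_P(|v|\tau),\qquad|\hat\theta-\theta|=O_P\big(\sqrt{|G|/n}+\tau\big).
\]
Apply the first bound to $v=\Lambda\theta$ and to the $d$ columns of $\Lambda J^\top\Pi_w$. This gives
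\[
\hat c^\top\beta\geq\tfrac45|\theta|^2-O_P(|\theta|\tau),\qquad|\Pi_w^\top\hat c|=O_P(|\theta|+\tau).
\]
The second bound gives $|\hat c|=O_P(|\theta|+\sqrt{|G|/n}+\tau)$. Therefore
\[
s(\hat c)=O_P\big(|\theta|\tau+\sqrt{|G|}/n+\tau^2\big).
\]
Since $\sqrt{|G|}/n+\tau^2\sim r_{N,T}=o(|\theta|^2)$, we conclude that $s(\hat c)=o_P(|\theta|^2)$ and $\hat c^\top\beta\geq(\frac45-o_P(1))|\theta|^2$.
\end{proof}

The lower bounds use the following comparison of Gaussian mixtures.

\begin{lemma}\label{lem:tv}
Let $Z$ be an $\ell\times k$ matrix and let $g,\epsilon$ be vectors, all with i.i.d.\ $N(0,1)$ entries. Let $v\sim N(0,\eta I_k/k)$, and let these four objects be independent. For a non-random matrix $F$ with $\|F\|\leq2$, the total variation distance between the laws of $(Z,FZv+\epsilon)$ and $(Z,\sqrt\eta Fg+\epsilon)$ is at most $3\eta\ell/\sqrt k$.
\end{lemma}

\begin{proof}
Given $Z$, the two laws are centered Gaussian with covariances $V_1=I+\eta FZZ^\top F^\top/k$ and $V_0=I+\eta FF^\top$. Since $V_0,V_1\succeq I$, the sum of their two Kullback--Leibler divergences is
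\[
\tfrac12\mathrm{tr}\left[V_0^{-1}(V_1-V_0)V_1^{-1}(V_1-V_0)\right]\leq\tfrac12\|V_1-V_0\|_F^2.
\]
By Pinsker's inequality, the conditional distance is at most $2\eta\|ZZ^\top/k-I\|_F$. It remains to note that $\E\|ZZ^\top/k-I\|_F^2=\ell(\ell+1)/k$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
The quantity $\pi$ is non-negative. It is at most the total variation distance between any mixture of null laws and any mixture of alternatives. Below, mixing parameters are drawn once and are shared by all entities. The sequences $e,f,g,\epsilon$ are standard Gaussian white noises, mutually independent unless stated otherwise. Every law that we construct is Gaussian and 2-dependent, so Assumption~\ref{as:data}~(ii) and (iii) hold.

\emph{Part (i), first term.} Suppose that $D=o(\min\{1,\sqrt m/(NT)\})$. Choose $\eta$ with $D=o(\eta)$ and $\eta=o(\sqrt m/(NT))$. Let the $x_h$ be i.i.d.\ $N(0,I_K)$, and let $z_t^1$ collect the first predictor over period $t$. Compare
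\[
\text{null: }y_t=\sqrt\eta\,g_t+\epsilon_t,\qquad\text{alternative: }y_t=v^\top z_t^1+\epsilon_t,\quad v\sim N(0,\eta I_m/m).
\]
For fixed $v$, the lag $y_{t-1}$ is independent of $(y_t,z_{tm})$. These laws are therefore in $\mathcal P$, and $D_G=|v|^2/(1+|v|^2)$ under the alternative. The Chernoff bound $\Pr(\chi_m^2/m\leq x)\leq\sqrt{\mathrm{e}x}$ shows that $D_G\geq D$ with prior probability tending to one. Lemma~\ref{lem:tv} with $F=I$, $k=m$, and $\ell=N(T+2)$ shows that the distance tends to zero.

\emph{Part (i), second term.} Suppose that $w_t=y_{t-1}$ and $D=o(\min\{1,p/(NT)^2\})$. Put $\eta=\sqrt{48D}$, which is eventually below one. Keep the same predictors. Let $z_t^-\in\R^k$, with $k=(K-1)m$, collect predictors $2,\dots,K$ over period $t$, and write $x_t^1=x_{tm,1}$. The null laws are
\[
y_t=v^\top(z_t^-+z_{t+1}^-)+x_{t+1}^1+\epsilon_t,\qquad v\sim N(0,\eta I_k/k).
\]
For fixed $v$, the error $y_t-v^\top z_t^-$ is independent of $(y_{t-1},z_{tm})$, so $\beta_G=0$. Also $\Omega=1+|v|^2=\Sigma_w/2$. The alternative is the single law
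\[
y_t=\sqrt\eta\,(g_t+g_{t+1})+x_{t+1}^1+\epsilon_t.
\]
Here $y_t$ is independent of $z_{tm}$. The residual from projecting $y_{t-1}$ on $z_{tm}$ is $y_{t-1}-x_t^1$. It has variance $\Omega=1+2\eta\geq\Sigma_w/2$ and covariance $\eta$ with $y_t$. The projection of $y_t$ is therefore $\eta(y_{t-1}-x_t^1)/(1+2\eta)$, and
\[
D_G=\frac1{2+2\eta}\left(\frac{\eta^2}{1+2\eta}-\frac{\eta^2}{2+2\eta}\right)\geq\frac{\eta^2}{48}=D.
\]
Apply Lemma~\ref{lem:tv} to the matrix with rows $z_{i,t}^-$, for $i\in[N]$ and $-1\leq t\leq T+1$, where $F$ adds adjacent periods. The first predictor is independent of all variables in the lemma and enters both hypotheses in the same way. The distance is thus at most $3\eta N(T+3)/\sqrt k\to0$.

One of the two terms of $r_{N,T}$ is always at least $r_{N,T}/2$. Splitting the sequence accordingly proves (i).

\emph{Part (ii).} Let predictors $2,\dots,K-1$ be independent standard Gaussian white noises, with lag vector $z_h^o\in\R^{(K-2)m}$. For a vector $v$ of the same dimension, set
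\[
x_{h,1}=f_h+e_h,\qquad x_{h,K}=v^\top z_h^o+g_h,\qquad y_t=f_{tm}+\epsilon_t.
\]
Under the null $f=g$. Under the alternative $f$ and $g$ are independent. In both cases $(x_h)$ is stationary. The matrix $\Sigma$ is non-singular because of the noises $e$ and $g$, and $y_{t-1}$ is independent of $(y_t,z_{tm})$. So all these laws are in $\mathcal P$.

Under the null, $y_t=x_{tm,K}-v^\top z_{tm}^o+\epsilon_t$, so $D_G=0$. Under the alternative, the projection of $y_t$ is $x_{tm,1}/2$, so $D_G=1/4$.

The $N(T+1)m$ observed values of predictor $K$ form the vector $Zv+g$, where $Z$ has rows $z_{i,h}^o$. We claim that $Z$ has full row rank almost surely. Since $\det(ZZ^\top)$ is a polynomial in independent Gaussian variables, it suffices to find one point where it is non-zero. Because $K-2\geq N(T+1)$, we can assign a different predictor to each pair $(i,t)$. Set that predictor to one for entity $i$ at the first date of period $t$, and set all other values to zero. Its $m$ lags are the indicators of the $m$ dates of that period for that entity. The columns of $Z$ then contain an identity matrix, which proves the claim.

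Now draw $v\sim N(0,\lambda^2I)$. Given all other variables, $Zv+g\sim N(g,\lambda^2ZZ^\top)$. As $\lambda\to\infty$, the total variation distance from this law to $N(0,\lambda^2ZZ^\top)$ tends to zero. By dominated convergence, each mixture is within $o(1)$ of the law obtained by deleting $g$ from predictor $K$. That law is the same under both hypotheses. Hence $\pi(\mathcal P,1/4)=0$.

\emph{Part (iii).} Repeat the construction with $x_{h,K}=\mathbf 1\{h\in m\Z\}v^\top z_h^o+g_h$. Under the null, let $f_h=g_h$ for $h\in m\Z$, and let them be independent at the other dates. These laws are in $\mathcal P'$ and have the same values of $D_G$ as before. Only the $N(T+1)$ values $g_{i,tm}$ now have to be hidden. The matrix with rows $z_{i,tm}^o$ has i.i.d.\ Gaussian entries and $(K-2)m\geq N(T+1)$ columns, so it has full row rank almost surely. Letting $\lambda\to\infty$ completes the proof as in (ii).
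\end{proof}

\section{Moment inequalities}

We use the covariance inequality of \citet[Lemma 2.2]{dp82}. If $X$ and $X'$ are centered random elements of a Hilbert space, and the strong mixing coefficient between their $\sigma$-fields is $\alpha$, then for $r>2$
\begin{equation}\label{eq:cov}
|\E\langle X,X'\rangle|\leq15\,\alpha^{1-2/r}\|X\|_r\|X'\|_r.
\end{equation}

The next result is the main tool of the paper. For a single window, the corresponding bound is of order $\sqrt{Km}$.

\begin{theorem}\label{thm:window}
Let Assumption~\ref{as:data} hold, let $\Sigma$ be non-singular, and put $\zeta_h=\Sigma^{-1/2}z_h$. For every unit vector $v\in\R^p$,
\[
\left\|\frac1m\sum_{h=1}^m\zeta_h\zeta_h^\top v\right\|_{q/2}\lesssim\sqrt K.
\]
\end{theorem}

\begin{proof}
Let $\mathcal L_h$ be the closed linear span in $L_2$ of the coordinates of $x_{h'}$, $h'\leq h$. Assumption~\ref{as:data}~(ii) extends to these spaces by Fatou's lemma. It also extends to complex combinations, since $\|X+\mathrm iX'\|_q^2\leq\|X\|_q^2+\|X'\|_q^2$ for real $X,X'$.

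By covariance stationarity, the shift $x_h\mapsto x_{h+1}$ extends to a unitary operator. The space $\mathcal L_0\ominus\mathcal L_{-1}$ has dimension $K'\leq K$. Let $\epsilon_0\in\R^{K'}$ be an orthonormal basis of it, and let $\epsilon_h$ be its shifts. All coordinates $\epsilon_{h,k}$ are then orthonormal.

\emph{Step 1: a Wold expansion in blocks.} For a unit vector $b$, the variable $b^\top\zeta_0$ is a function of $W_0$. The elements of $\mathcal L_{-jm}$ are measurable with respect to $\sigma(W_t:t\leq-j)$. By \eqref{eq:cov} with $r=q$, the projection of $b^\top\zeta_0$ on $\mathcal L_{-jm}$ has $L_2$ norm at most $\psi_j$, where
\[
\psi_0=1,\qquad\psi_j=15C_0^2\alpha_j^{1-2/q}\quad(j\geq1).
\]
Since $a(1-2/q)>1$, we have $\sum_j\psi_j\lesssim1$. In particular $\psi_j\to0$, so $\zeta_0$ has no deterministic component. Applying the shift gives
\[
\zeta_h=\sum_{l\geq0}\Psi_l\epsilon_{h-l}\quad\text{in }L_2,\qquad\Psi_l=\E[\zeta_0\epsilon_{-l}^\top].
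\]
Put $\Psi^{(j)}=(\Psi_{jm},\dots,\Psi_{jm+m-1})$. Then $|b^\top\Psi^{(j)}|$ is the norm of the projection of $b^\top\zeta_0$ on a subspace of $\mathcal L_{-jm}$. Hence $\|\Psi^{(j)}\|\leq\psi_j$.

With $s_h=\zeta_h^\top v$, we obtain the $L_1$-convergent series
\begin{equation}\label{eq:series}
\sum_{h=1}^m\zeta_hs_h=\sum_{j\geq0}\Psi^{(j)}\eta_j,\qquad\eta_j=\left(\sum_{h=1}^m\epsilon_{h-l,k}s_h\right)_{jm\leq l<(j+1)m,\ k\in[K']}.
\end{equation}

\emph{Step 2: a Fourier bound for each block.} Fix $j$. The differences $h-l$ that occur in $\eta_j$ form a set $I_j$ of $2m-1$ integers. For $\theta\in[0,1]$, define
\[
E_k(\theta)=\sum_{g\in I_j}\epsilon_{g,k}e^{-2\pi\mathrm ig\theta},\qquad F(\theta)=\sum_{h=1}^ms_he^{2\pi\mathrm ih\theta}.
\]
The $(l,k)$ entry of $\eta_j$ is the $l$th Fourier coefficient of $E_kF$. Bessel's inequality gives
\[
|\eta_j|^2\leq\sum_{k=1}^{K'}\int_0^1|E_k(\theta)|^2|F(\theta)|^2\,\mathrm d\theta.
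\]
Orthonormality gives $\|E_k(\theta)\|_2^2=2m-1$ for every $\theta$. Parseval's identity gives $\int_0^1\|F(\theta)\|_2^2\,\mathrm d\theta=\sum_h\E s_h^2=m$. By Minkowski's inequality in $L_{q/4}$, H\"older's inequality, and Assumption~\ref{as:data}~(ii),
\[
\|\eta_j\|_{q/2}^2\leq\sum_{k=1}^{K'}\int_0^1\|E_k(\theta)\|_q^2\|F(\theta)\|_q^2\,\mathrm d\theta\leq2C_0^4Km^2.
\]
The $L_{q/2}$ norm of the sum in \eqref{eq:series} is therefore at most $C_0^2m\sqrt{2K}\sum_j\psi_j$.
\end{proof}

\begin{lemma}\label{lem:batch}
Let Assumption~\ref{as:data} hold. Let $X_{i,t}=F(W_{i,t-1},W_{i,t})$ be centered, and let $\bar X$ be its average over a batch. (i) If $X_{i,t}$ is a vector of any dimension, then $\|\bar X\|_2\lesssim\|X_{i,t}\|_{q/2}/\sqrt B$. (ii) There is $\nu\in(2,3]$, depending only on $q$ and $a$, such that $\|\bar X\|_\nu\lesssim\|X_{i,t}\|_{q/2}/\sqrt B$ for scalar $X_{i,t}$.
\end{lemma}

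\begin{proof}
The process $(X_{i,t})_t$ is stationary, and its mixing coefficient at lag $k\geq2$ is at most $\alpha_{k-1}$. For (i), expand the square and use independence over $i$ and \eqref{eq:cov} with $r=q/2$. The series $\sum_k\alpha_k^{1-4/q}$ is bounded because $a>q/(q-4)$.

For (ii), we use \citet[Theorem 4.1]{sy96}. It states that a centered sequence with mixing coefficients $O(k^{-a})$ satisfies $\|\sum_{t\leq\ell}X_t\|_\nu\lesssim\sqrt\ell\max_t\|X_t\|_r$ if $2<\nu<r$ and $a\geq\nu r/(2(r-\nu))$. For $r=q/2$, the last ratio tends to $q/(q-4)$ as $\nu\downarrow2$, so a suitable $\nu$ exists. The Marcinkiewicz--Zygmund inequality extends the bound to sums over independent entities.
\end{proof}

\section{Central limit theorem}

The following result covers a linear term and a bilinear term of any relative size, in any dimension $p$. Bars denote averages over $r\in[R]$, and $n=RB$.

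\begin{theorem}\label{thm:bilinear}
Let $U_r\in\R^p$ and $(g_r,V_r)\in\R\times\R^p$ be two independent samples of $R$ i.i.d.\ centered vectors. Suppose that, for a fixed $\nu\in(2,3]$, some $\phi\geq0$, and all unit vectors $v$,
\[
\|v^\top U_r\|_\nu\lesssim B^{-1/2},\qquad\|g_r\|_\nu+\|v^\top V_r\|_\nu\lesssim\phi B^{-1/2}.
\]
Put $L=c^\top\bar U+\bar g+\bar V^\top\bar U$, and let $s>0$ satisfy $(|c|+\phi)/\sqrt n+\phi\sqrt p/n\lesssim s$. Then $\Var(L)\lesssim s^2$. If $R\to\infty$, then for every $x\in\R$,
\[
\E e^{\mathrm ixL/s}-\exp\{-x^2\Var(L)/(2s^2)\}\to0.
\]
\end{theorem}

\begin{proof}
For i.i.d.\ centered scalars $X_r$, a second-order expansion of each factor of the characteristic function gives Lyapunov's bound
\begin{equation}\label{eq:lyap}
\left|\E e^{\mathrm ix\bar X/s}-e^{-x^2\Var(\bar X)/(2s^2)}\right|\lesssim|x|^\nu R^{1-\nu/2}\left(\frac{\|X_1\|_\nu}{s\sqrt R}\right)^\nu.
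\end{equation}
Given the $U_r$, the variables $X_r=g_r+V_r^\top\bar U$ are i.i.d.\ and centered. Their conditional $L_\nu$ norm is at most $C\phi(1+|\bar U|)/\sqrt B$. This is $O_P(s\sqrt R)$ because $\E|\bar U|^2\lesssim p/n$. The conditional variance of $\bar X$ is
\[
\mathcal V=\Var(\bar g)+2\Cov(\bar V,\bar g)^\top\bar U+\bar U^\top\Xi\bar U,\qquad\Xi=\Var(\bar V).
\]
Here $\Var(\bar g)$, $|\Cov(\bar V,\bar g)|$, and $\|\Xi\|$ are all at most $C\phi^2/n$. It follows that $\Var(L)=\Var(c^\top\bar U)+\E\mathcal V\lesssim s^2$.

We claim that $\mathcal V-\E\mathcal V=o_P(s^2)$. The linear term has $L_2$ norm at most $C\phi^2n^{-3/2}=o(s^2)$. Split the quadratic term $R^{-2}\sum_{r,r'}U_r^\top\Xi U_{r'}$ into its diagonal and off-diagonal parts.

For the diagonal part, Minkowski's inequality gives $\|U_r^\top\Xi U_r\|_{\nu/2}\lesssim\|\Xi\|p/B$. By the von Bahr--Esseen inequality, its deviation from its mean has $L_{\nu/2}$ norm at most
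\[
CR^{2/\nu-1}\phi^2p/n^2=o(s^2).
\]
The off-diagonal part is centered, and its terms for different unordered pairs are uncorrelated. Since $\E(U_1^\top\Xi U_2)^2\lesssim p\|\Xi\|^2/B^2$, its $L_2$ norm is at most $C\phi^2\sqrt p/n^2\lesssim s^2/\sqrt n$. This proves the claim.

Applying \eqref{eq:lyap} conditionally and using bounded convergence, we obtain
\[
\E e^{\mathrm ixL/s}=\E\left[e^{\mathrm ixc^\top\bar U/s}\right]e^{-x^2\E\mathcal V/(2s^2)}+o(1).
\]
A second application of \eqref{eq:lyap}, with $X_r=c^\top U_r$, completes the proof.
\end{proof}

\end{document}
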